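\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}
\newtcolorbox{wbox}{colback=white}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Mechanism}

\title{\Large\bf Approximate Cores of Multiple Partners Matching Games\\ Beyond the Integrality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiple partners matching games in which a partnership may be repeated.
Xiao, Lu and Fang gave an allocation that pays every coalition at least a fraction $1-\frac{1}{l_{\min}b_{\min}}$ of its value, where $l_{\min}$ is the length of a shortest odd cycle and $b_{\min}$ is the smallest capacity.
We determine the exact worst-case fraction for every pair $(l_{\min},b_{\min})$ and attain it in polynomial time.
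Whenever $b_{\min}$ is even, it exceeds both their bound and the integrality gap of the natural LP-relaxation.
In particular, if no player has capacity one, the guarantee rises from $\frac56$ to $\frac89$, which is tight.

We also compare allocations with the largest fraction $\alpha^*$ attainable in the given game.
Our mechanism achieves at least $\frac89\alpha^*$ in every game.
If every player has bounded capacity or bounded degree, we achieve $(1-\epsilon)\alpha^*$ in polynomial time for every fixed $\epsilon>0$.
Unless $\mathrm{P}=\mathrm{NP}$, this scheme cannot be made fully polynomial, and it cannot be extended to games with one unrestricted player.

\medskip
\noindent\textbf{JEL Classification:} C71, C78.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Suppose that agents earn money in pairs and that each agent can take part in a limited number of transactions.
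We want to divide the total earnings so that no group gains much by trading only among its own members.

The model consists of a simple graph $G=(V,E)$, positive integer capacities $b_v$ on the vertices and nonnegative rational weights $w_e$ on the edges, with numbers encoded in binary.
We write $\delta(v)$ for the set of edges at $v$, $E[S]$ for the edge set of the induced subgraph $G[S]$, and $z(A)=\sum_{i\in A}z_i$ for any vector $z$.
A \emph{$b$-matching} is a vector $x\in\mathbb{Z}_{\ge0}^E$ with $x(\delta(v))\le b_v$ for all $v$.
In the \emph{multiple partners matching game} $\Gamma_G=(N,\gamma)$, the players are $N=V$, and $\gamma(S)$ is the largest weight of a $b$-matching of $G[S]$.
We assume throughout that $\gamma(N)>0$.

For $0<\alpha\le1$, the \emph{$\alpha$-approximate core} consists of the allocations $a\in\mathbb{R}^N_{\ge0}$ with
\[
a(N)\le\gamma(N)\qquad\text{and}\qquad a(S)\ge\alpha\,\gamma(S)\quad\text{for all }S\subseteq N .
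\]
For $\alpha=1$ this is the core, which may be empty.
Let $\alpha^*$ be the largest $\alpha$ for which the $\alpha$-approximate core of $\Gamma_G$ is non-empty.
If $G$ is bipartite, then $\alpha^*=1$ \cite{DIN99}.
Otherwise, let $l_{\min}$ be the length of a shortest odd cycle and let $b_{\min}$ be the smallest capacity.
Xiao, Lu and Fang \cite{XLF21} compute an allocation with factor $1-\frac1{l_{\min}b_{\min}}\ge\frac23$ from the natural LP-relaxation
\begin{equation}\label{eq:natural}
\max\{w\cdot x:\ x\ge0,\ x(\delta(v))\le b_v\text{ for all }v\in V\}.
\end{equation}
The constant $\frac23$ cannot be raised for all games at once, as the triangle with unit weights and capacities shows.

Two questions remain.
First, the tight examples in \cite{XLF21} have odd capacities, so they do not give the right factor when $b_{\min}$ is even.
Second, a particular game may admit a much better allocation than \eqref{eq:natural} reveals.
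On the unit-weight triangle with capacities $1,2,2$, the mechanism of \cite{XLF21} pays the last two players $\frac56$ of their value, although $(0,1,1)$ is in the core.
How close to $\alpha^*$ can one get in polynomial time?

\subsection{Our contributions}

For an odd integer $l\ge3$ and an integer $k\ge1$, define
\begin{equation}\label{eq:beta}
\beta(l,k)=
\begin{cases}
lk & \text{if $k$ is odd},\\
l(k+1) & \text{if $k$ is even, $l\le7$ and $(l,k)\ne(7,2)$},\\
19 & \text{if $(l,k)=(7,2)$},\\
lk+3 & \text{if $k$ is even and $l\ge9$}.
\end{cases}
\end{equation}
We give a polynomial-time mechanism whose factor on any non-bipartite graph is at least
\[
\max\Bigl\{\,1-\frac1{\beta(l_{\min},b_{\min})},\ \ \frac89\,\alpha^*\Bigr\}.
\]

The first term is the exact worst-case value of $\alpha^*$ for every pair $(l_{\min},b_{\min})$ (Theorem \ref{thm:worst} and Example \ref{ex:tight}).
Its optimality holds among all allocations and does not refer to a relaxation.
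For odd $b_{\min}$ it equals the bound of \cite{XLF21}.
For even $b_{\min}$ it is larger than that bound and larger than the integrality gap of \eqref{eq:natural}.
For instance, when $(l_{\min},b_{\min})=(3,2)$, the earlier bound is $\frac56$, comparison with \eqref{eq:natural} cannot give more than $\frac67$, and the correct factor is $\frac89$.

The second term holds with no assumption on the capacities (Theorem \ref{thm:relative}).
If every player has capacity or degree bounded by a constant, a different algorithm achieves $(1-\epsilon)\alpha^*$ in polynomial time for every fixed $\epsilon>0$ (Theorem \ref{thm:ptas}).
Unless $\mathrm{P}=\mathrm{NP}$, the running time cannot also be polynomial in $1/\epsilon$, and a single unrestricted player rules out any polynomial-time approximation scheme (Theorem \ref{thm:hard}).

\subsection{Related work}

For matching games, where $b\equiv1$, the factor $\frac23$ is due to Faigle and Kern \cite{FK93} and Vazirani \cite{Vaz22}.
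In those games $\alpha^*$, and even the nucleon that refines it, can be computed in polynomial time \cite{FKFH98}.
The closest work to ours is \cite{XLF21}, which extends Vazirani's mechanism to general capacities.
We know of no better guarantee for this model.

Gangam, Taherijam and Vazirani \cite{GTV25} proved that testing core membership in this model is co-NP-complete, even on bipartite graphs.
In the variant where each edge can be used only once, the corresponding result is due to Bir\'o et al.\ \cite{BKPW18}, and Aziz and Cs\'aji \cite{AC26} proved that computing an exact nucleon allocation is NP-hard.
We borrow from \cite{AC26} the device of adding an isolated edge in order to read the factor off an allocation.
Benedek et al.\ \cite{BBJPY23} survey the area.

Our mechanism follows Owen's use of dual solutions \cite{Owen75} and its extension by Caprara and Letchford \cite{CL10}, who strengthen a relaxation with valid inequalities whose right-hand sides can be divided among the players.
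What is new here is the choice of inequalities and the analysis of the resulting relaxation.

\section{Preliminaries}

\subsection{Stable vectors and packings}

Call $p\in\mathbb{R}^N_{\ge0}$ \emph{stable} if $p(S)\ge\gamma(S)$ for all $S\subseteq N$, and let $\tau$ be the minimum of $p(N)$ over stable vectors.
If $p$ is stable and $\alpha=\gamma(N)/p(N)$, then $\alpha p$ is in the $\alpha$-approximate core.
Conversely, if $a$ is in the $\alpha$-approximate core, then $a/\alpha$ is stable.
Hence
\begin{equation}\label{eq:alpha}
\alpha^*=\gamma(N)/\tau .
\end{equation}

Consider a finite family of $b$-matchings $x^j$ with coefficients $\lambda_j\ge0$.
Its \emph{sum} is $\sum_j\lambda_jx^j$.
The \emph{load} of a vertex $v$ is the total coefficient of the members with $x^j(\delta(v))>0$.
The family is a \emph{packing} if all loads are at most $1$.
Let $R(G)$ be the polytope of sums of packings.
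A vector $p\ge0$ is stable exactly when, for each $b$-matching $x$, the vertices touched by $x$ receive at least $w\cdot x$.
LP duality therefore gives
\begin{equation}\label{eq:tau}
\tau=\max\{w\cdot x:\ x\in R(G)\}.
\end{equation}

A family with sum $s$ can be \emph{trimmed} to have any sum $s'$ with $0\le s'\le s$, without increasing any load.
To do so, treat each edge $e$ with $s_e>0$ in turn: split every member into two copies in proportions $s'_e/s_e$ and $1-s'_e/s_e$, and delete $e$ from the second copy.
In particular, $R(G)$ is down-closed in $\mathbb{R}^E_{\ge0}$.

\subsection{The $b$-matching polytope}

A set $K\subseteq V$ is \emph{odd} if $b(K)$ is odd, and a vertex is \emph{odd} if its capacity is odd.
A maximum weight $b$-matching can be found in polynomial time \cite[Chapter 31]{Sch03}.
We use the following description, which also holds with parallel edges.

\begin{lemma}[Edmonds \cite{Edm65}; see {\cite[Chapter 31]{Sch03}}]\label{lem:edmonds}
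A vector $x\ge0$ is a convex combination of $b$-matchings if and only if $x(\delta(v))\le b_v$ for all $v$ and every odd set $K$ satisfies the blossom inequality
\begin{equation}\label{eq:blossom}
x(E[K])\le\frac{b(K)-1}{2}.
\end{equation}
\end{lemma}

For a feasible solution $x$ of \eqref{eq:natural}, put $h_x(K)=b(K)-2x(E[K])$, so that \eqref{eq:blossom} reads $h_x(K)\ge1$.
As in Padberg and Rao \cite{PR82}, $h_x$ is a cut function.
Give each edge $e$ capacity $x_e$, and join each $v$ to a new vertex $v^*$ with capacity $b_v-x(\delta(v))$.
Then $h_x(K)$ is the capacity of the edges leaving $K$.

If $K$ is odd and the support of $x$ in $G[K]$ is bipartite, then \eqref{eq:blossom} holds automatically, because one side of the bipartition has capacity at most $(b(K)-1)/2$.

\subsection{Assignable inequalities}

Following \cite{CL10}, call an inequality $c\cdot x\le d$ with $c\ge0$ \emph{assignable} if it has a \emph{share vector}.
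This is a vector $r\in\mathbb{R}^N_{\ge0}$ with $r(N)=d$ such that $c\cdot x\le r(S)$ for every $S\subseteq N$ and every $b$-matching $x$ of $G[S]$.
For example, $x(\delta(v))\le b_v$ is assignable, with $v$ holding the whole share.

\begin{lemma}\label{lem:assign}
Every assignable inequality is valid for $R(G)$.
For each $K\subseteq V$, the condition $x|_{E[K]}\in R(G[K])$ on vectors $x\ge0$ is equivalent to finitely many assignable inequalities.
These inequalities and their share vectors depend only on $G[K]$ and its capacities.
\end{lemma}

\begin{proof}
Take a packing, and let $S_j$ be the set of vertices touched by $x^j$.
Then $\sum_j\lambda_j\,c\cdot x^j\le\sum_j\lambda_jr(S_j)\le r(N)$, which is the first claim.

Since $R(G[K])$ is down-closed, it is described by nonnegativity and finitely many inequalities $c\cdot x\le d$ with $c\ge0$ and $d=\max\{c\cdot x:x\in R(G[K])\}$.
By \eqref{eq:tau}, the game on $G[K]$ with weights $c$ has a stable vector $r$ of total $d$.
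Extend $c$ and $r$ by zeros.
A $b$-matching of $G[S]$ restricts to one of $G[S\cap K]$, so $r$ is a share vector.
\end{proof}

\section{A mechanism for approximate core allocations}

We first find two classes of assignable blossom inequalities.
We then add them to \eqref{eq:natural}, together with the descriptions of some small subgames, and obtain an allocation from the dual.
The analysis rounds the primal solution in two ways.
Rounding to $b$-matchings gives the worst-case factor, and rounding to packings gives the comparison with $\alpha^*$.

\subsection{Assigning blossom inequalities to players}

\begin{lemma}\label{lem:one}
If $K$ contains exactly one odd vertex, then \eqref{eq:blossom} is assignable.
\end{lemma}

\begin{proof}
Put $r_v=\lfloor b_v/2\rfloor$ on $K$ and $r_v=0$ elsewhere.
Then $r(N)=(b(K)-1)/2$, and every $b$-matching $x$ of $G[S]$ satisfies $x(E[K])\le\lfloor b(S\cap K)/2\rfloor=r(S)$.
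\end{proof}

The next lemma explains the special role of the lengths $5$ and $7$ in \eqref{eq:beta}.
It uses the fact that every maximal matching in a cycle of one of these lengths misses exactly one vertex.
This fails in longer odd cycles.

\begin{lemma}\label{lem:cycle}
Let $K$ be an odd set that induces a cycle of length $l\in\{5,7\}$.
If the smallest capacity in $K$ is even, then \eqref{eq:blossom} is assignable.
\end{lemma}

\begin{proof}
List the edges in cyclic order as $e_0,\dots,e_{l-1}$, with indices modulo $l$, and let $v_i$ be the common end of $e_{i-1}$ and $e_i$.
The system $u_{i-1}+u_i=b_{v_i}$ has the unique solution given by
\[
2u_i=b_{v_{i+1}}-b_{v_{i+2}}+\dots+b_{v_{i+l}},
\]
and each $2u_i$ is an odd integer.
If some $u_i<0$, then $C=\{v_{i+1},v_{i+3},\dots,v_{i+l}\}$ is a vertex cover of the cycle with $b(C)\le(b(K)-1)/2$.
In that case, give each $v\in C$ the share $b_v$ and distribute any remainder arbitrarily.

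We may thus assume $m=\min_iu_i\ge\frac12$.
Call $e_i$ \emph{low} if $u_i=m$; otherwise $u_i\ge m+1$.
Two adjacent low edges would make the smallest capacity equal to the odd number $2m$.
So the low edges form a matching, which extends to a matching that misses one vertex.
We can therefore choose the numbering so that all low edges have indices in $\{2,4,\dots,l-1\}$.
After a further even shift, $e_{l-1}$ is low as well.
Let $q$ be the smallest index of a low edge, let $A=\{0,2,\dots,q-2\}$, and let $f$ be the indicator function of $A$.

Define $\phi(v_i)=(-1)^{i+1}$ for $1\le i\le q-1$ and $\phi=0$ on the rest of $K$.
Put $r_v=(b_v-\phi(v))/2$ on $K$ and $r_v=0$ elsewhere.
Then $r\ge0$ and $r(N)=(b(K)-1)/2$, so coalitions containing $K$ are covered by \eqref{eq:blossom}.
Any other coalition meets $K$ in a union of paths.
It suffices to show, for each path $G[T]$ with $T\subsetneq K$ and each $b$-matching $x$ of $G[T]$, that
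\[
D:=b(T)-2x(E[T])\ \ge\ \phi(T).
\]
Let $T$ consist of the vertices passed in going forward from $e_i$ to $e_j$, where $i,j\in\{0,\dots,l-1\}$ are distinct.
Telescoping gives
\[
\phi(T)=\begin{cases}f(i)-f(j)&\text{if }i<j,\\ f(i)-f(j)+1&\text{if }j<i.\end{cases}
\]
Put $d_k=u_k-x_{e_k}$, so that $d_i=u_i$, $d_j=u_j$ and $d_k\le u_k$.
The unused capacity of $v_k\in T$ is $d_{k-1}+d_k\ge0$, and these numbers add up to $D$.

Suppose that $|T|$ is odd.
The alternating sum of the unused capacities gives $D\ge u_i+u_j\ge1$.
Moreover, $\phi(T)=2$ would require $j<i$, $i\in A$ and $j\notin A$.
Then $i$ would be even and $j$ odd, making $|T|=l+j-i$ even.
Hence $\phi(T)\le1\le D$.

Suppose that $|T|$ is even.
If a low edge $e_k$ divides $T$ into two parts of even size, where $k=i$ and $k=j$ are allowed, then the alternating sums over the two parts give
\begin{equation}\label{eq:split}
D\ge(d_i-d_k)+(d_j-d_k)\ge(u_i-m)+(u_j-m).
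\end{equation}
There are three cases.
\begin{itemize}
\item[--] If $i<j$, then $\phi(T)\le0$ unless $i\in A$ and $j\notin A$.
In the latter case $j$ is even and $j\ge q$, and \eqref{eq:split} with $k=q$ gives $D\ge1=\phi(T)$.
\item[--] If $j<i$ with $i$ even and $j$ odd, then \eqref{eq:split} with $k=l-1$ gives $D\ge f(i)+1=\phi(T)$.
\item[--] If $j<i$ with $i$ odd and $j$ even, then $\phi(T)=0$ unless $j\ge q$.
In the latter case \eqref{eq:split} with $k=q$ gives $D\ge1=\phi(T)$.\qedhere
\end{itemize}
\end{proof}

\subsection{Constructing allocations from a stronger relaxation}

Let $Q$ be the polytope of vectors $x\ge0$ that satisfy
\begin{enumerate}
\item[(Q1)] $x(\delta(v))\le b_v$ for every vertex $v$;
\item[(Q2)] inequality \eqref{eq:blossom} for every set $K$ as in Lemma \ref{lem:one};
\item[(Q3)] inequality \eqref{eq:blossom} for every set $K$ as in Lemma \ref{lem:cycle};
\item[(Q4)] $x|_{E[K]}\in R(G[K])$ for every set $K$ with $b(K)=7$.
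\end{enumerate}
By Lemmas \ref{lem:assign}--\ref{lem:cycle}, these conditions form a system of assignable inequalities $c^i\cdot x\le r^i(N)$ with share vectors $r^i$.

\begin{wbox}
\begin{alg}\label{mech}
\textbf{(Allocation from assignable inequalities)}
\begin{enumerate}
\item Solve $\omega=\max\{w\cdot x:x\in Q\}$, and find dual multipliers $y_i\ge0$ with $\sum_iy_ic^i\ge w$ and $\sum_iy_ir^i(N)=\omega$.
\item Put $p=\sum_iy_ir^i$ and $\alpha=\gamma(N)/\omega$.
\item Output $a=\alpha p$ and the factor $\alpha$.
\end{enumerate}
\end{alg}
\end{wbox}

\begin{lemma}\label{lem:mech}
Mechanism \ref{mech} runs in polynomial time, and its output lies in the $\alpha$-approximate core.
\end{lemma}

\begin{proof}
For a maximum weight $b$-matching $x$ of $G[S]$,
\[
\gamma(S)=w\cdot x\le\sum_iy_i\,c^i\cdot x\le\sum_iy_ir^i(S)=p(S).
\]
Thus $p$ is stable with total $\omega$, which proves the second claim.

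The sets in (Q3) and (Q4) have at most seven vertices and can be listed.
Only finitely many capacitated graphs have total capacity $7$, so the inequalities and share vectors for (Q4) come from a fixed table.
The other share vectors were given explicitly.
Once nonnegativity and (Q1) hold, we can separate (Q2) using the cut function $h_x$.
For each odd vertex $v$, compute a minimum cut separating $v$ from $v^*$ and all other odd vertices, and compare its value with $1$.
The ellipsoid method now finds $\omega$ in polynomial time, together with an optimal dual solution supported on inequalities returned by the separation routine \cite[Section 6.5]{GLS88}.
\end{proof}

\subsection{Determining the worst-case factor}

\begin{theorem}\label{thm:worst}
If $G$ is not bipartite, the factor of Mechanism \ref{mech} is at least $1-1/\beta(l_{\min},b_{\min})$.
If $G$ is bipartite, the factor is $1$.
In particular, it is at least $\frac89$ whenever $b_{\min}\ge2$.
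\end{theorem}

\begin{proof}
Let $x\in Q$ have weight $\omega$.
If $G$ is bipartite, then $x$ satisfies all blossom inequalities, so $\omega=\gamma(N)$.
Otherwise write $l=l_{\min}$, $k=b_{\min}$ and $\beta=\beta(l,k)$.
By Lemma \ref{lem:edmonds}, it suffices to show that $(1-1/\beta)x$ satisfies \eqref{eq:blossom} for every odd set $K$.
If $b(K)\ge\beta$, this follows from $x(E[K])\le b(K)/2$.

Let $b(K)<\beta$.
We show that $x$ itself satisfies \eqref{eq:blossom}.
We may assume that $G[K]$ is not bipartite, so $|K|\ge l$.
Then $lk\le b(K)<\beta$, and hence $k$ is even.
By (Q2), we may also assume that $K$ has at least three odd vertices, so
\[
|K|\,k+3\le b(K)<\beta .
\]
This is impossible for $l=3$ and for $l\ge9$, where $\beta=lk+3$.
For $l\in\{5,7\}$, the values in \eqref{eq:beta} satisfy
\[
\beta\le(l+1)k+3\qquad\text{and}\qquad\beta\le l(k+1).
\]
The first bound forces $|K|=l$.
Thus $G[K]$ is a cycle, since a chord would create a shorter odd cycle.
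The second bound forces some vertex of $K$ to have capacity $k$.
Hence (Q3) applies.

The last statement holds because $\beta(l,k)\ge9$ for all $k\ge2$.
\end{proof}

The following games show that no allocation rule has a better guarantee for any value of the parameters.

\begin{example}\label{ex:tight}
Fix $l$ and $k$, let $\beta=\beta(l,k)$, and use unit weights.
In each case below we give a graph of total capacity $\beta$ and a list of paths that covers every vertex exactly twice.
Each path carries a $b$-matching that saturates all of its vertices.
With coefficients $\frac12$, these form a packing of weight $\beta/2$.
Since $\beta$ is odd, $\gamma(N)\le(\beta-1)/2$.
By \eqref{eq:alpha} and \eqref{eq:tau}, $\alpha^*\le1-1/\beta$.
\begin{itemize}
\item[--] In the first two cases of \eqref{eq:beta}, take an $l$-cycle with all capacities $\beta/l$.
The paths are its edges, each with multiplicity $\beta/l$.
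If $k$ is even, add afterwards an isolated player of capacity $k$, which changes neither $\gamma(N)$ nor $\tau$.

\item[--] For $(l,k)=(7,2)$, take a cycle $v_0v_1\dots v_6$ and a vertex $v_0'$ adjacent to $v_1$ and $v_6$.
The shortest odd cycle has length $7$.
Give $v_1,v_3,v_6$ capacity $3$ and the other five vertices capacity $2$.
The paths are
\[
v_0v_1v_2v_3v_4,\qquad v_2v_3v_4v_5v_6v_0',\qquad v_5v_6v_0v_1v_0' .
\]
In each path the two end edges have multiplicity $2$ and the others have multiplicity $1$.

\item[--] For even $k$ and $l\ge9$, take a cycle $v_0v_1\dots v_{l-1}$.
Give $v_0,v_3,v_6$ capacity $k+1$ and all other vertices capacity $k$.
Use the three paths
\[
v_{l-1}v_0\dots v_4,\qquad v_2v_3\dots v_7,\qquad v_5v_6\dots v_{l-1}v_0v_1,
\]
each with multiplicities $k,1,k-1,1,\dots,k-1,1,k$.
If $l>9$, also use the single edges $v_8v_9,v_{10}v_{11},\dots,v_{l-3}v_{l-2}$ with multiplicity $k$.
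\end{itemize}
\end{example}

For even $k$, Theorem \ref{thm:worst} cannot be obtained by comparison with \eqref{eq:natural}.
Consider the unit-weight $l$-cycle with one capacity $k+1$ and all other capacities $k$.
Alternating the values $\frac{k+1}2$ and $\frac{k-1}2$ shows that \eqref{eq:natural} has value $(lk+1)/2$, while $\gamma(N)\le lk/2$.
The ratio is at most $1-\frac1{lk+1}$, whereas $\beta(l,k)\ge lk+3$.

\subsection{Comparing with the best factor of the game}

By Lemma \ref{lem:assign}, $R(G)\subseteq Q$.
We now prove an approximate converse.

\begin{lemma}\label{lem:round}
If $x\in Q$, then $\frac89x\in R(G)$.
\end{lemma}

\begin{proof}
Call a vertex of capacity $1$ a \emph{unit} vertex.
It suffices to find a family with sum at least $\frac89x$ whose loads are at most $1$ at the non-unit vertices.
Indeed, after trimming its sum to $\frac89x$, the load of a unit vertex $v$ equals $\frac89x(\delta(v))\le1$.
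Edges between unit vertices can be supplied as one-edge members, which load no other vertex.
Since $Q$ is down-closed, we may assume that $x$ vanishes on these edges.
Write $h=h_x$.

\smallskip
\emph{Step 1: critical sets.}
Every odd set $L$ with $b(L)\le5$ has $h(L)\ge1$.
If $L$ has one odd vertex, this is (Q2).
Otherwise $L$ has at least three odd vertices and hence at most one non-unit vertex, so the support of $x$ in $G[L]$ is bipartite.

Call $K$ \emph{critical} if $b(K)=7$ and $h(K)<\frac14$.
Suppose that two distinct critical sets $K,K'$ meet.
Then $K\cap K'$ and $K\setminus K'$ are non-empty proper subsets of $K$, and one of them, say $L$, is odd with $b(L)\le5$.
In the network defining $h$, every edge leaving $L$ lies in the cut of $K$ or of $K'$.
So $h(L)\le h(K)+h(K')<\frac12$, a contradiction.
Thus the critical sets are pairwise disjoint.

\smallskip
\emph{Step 2: rounding outside the critical sets.}
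Contract each critical set to a vertex of capacity $1$, deleting its inner edges and keeping parallel edges.
Let $\bar b$ be the new capacities and $\bar x$ the restriction of $x$ to the remaining edges.
A contracted vertex has $\bar x$-degree less than $\frac14$, so $\bar x$ satisfies the degree constraints.
We claim that $\frac89\bar x$ satisfies the blossom inequality of every odd set $L$ of the contracted graph.
We may assume $\bar b(L)\ge3$.
If $L$ contains a contracted vertex, then
\[
\tfrac89\cdot2\bar x(E[L])\le\tfrac89\bigl(\bar b(L)-\tfrac34\bigr)\le\bar b(L)-1 .
\]
If it does not, there are three possibilities.
For $b(L)\le5$, use Step 1.
For $b(L)=7$, the set is not critical, so $\frac89\cdot2x(E[L])\le\frac89\cdot\frac{27}4=6$.
For $b(L)\ge9$, use $\frac89b(L)\le b(L)-1$.

By Lemma \ref{lem:edmonds}, there is a random $\bar b$-matching $X$ with expectation $\frac89\bar x$.
View $X$ in $G$, where it uses at most one unit of capacity in each critical set $K$.
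Let $q_K$ be the probability that $X$ touches a non-unit vertex of $K$.
Then $q_K\le\frac89h(K)\le\frac29$.

\smallskip
\emph{Step 3: filling the critical sets.}
For a non-unit vertex $v$ of a critical set $K$, let $b^v$ be obtained from $b$ by lowering $b_v$ by one.
The vector $\frac12x|_{E[K]}$ satisfies the degree constraints for $b^v$.
For $L\subseteq K$ with $b^v(L)\ge3$, it also satisfies
\[
\tfrac12x(E[L])\le\frac{b^v(L)+1}4\le\frac{b^v(L)-1}2 .
\]
By Lemma \ref{lem:edmonds}, it is the expectation of a random $b^v$-matching of $G[K]$.

For every critical set $K$, whenever $X$ touches a non-unit vertex $v\in K$, add such a random $b^v$-matching to $X$.
The result is a random $b$-matching of $G$.
Its distribution is a family with total coefficient $1$, in which the non-unit vertices of $K$ have load at most $q_K$.
By (Q4), $x|_{E[K]}$ is the sum of a packing in $G[K]$.
For each $K$, add this packing to the family with its coefficients multiplied by $1-q_K$.

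All non-unit vertices now have load at most $1$.
On an edge $e$ inside a critical set $K$, the sum is
\[
\bigl(\tfrac12q_K+1-q_K\bigr)x_e\ge\tfrac89x_e ,
\]
and on every other edge it is $\frac89x_e$.
\end{proof}

\begin{theorem}\label{thm:relative}
In every multiple partners matching game, the factor of Mechanism \ref{mech} is at least $\frac89\alpha^*$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:round} and \eqref{eq:tau} give $\tau\ge\frac89\omega$.
Hence $\gamma(N)/\omega\ge\frac89\gamma(N)/\tau=\frac89\alpha^*$.
\end{proof}

\section{An approximation scheme and its limits}

\subsection{Restricting attention to small coalitions}

For an integer $\Delta\ge2$, call a game \emph{$\Delta$-bounded} if every vertex has capacity at most $\Delta$ or degree at most $\Delta$.
In such a game every coalition can be split into small ones at little loss.
The proof combines the cancellation of even closed trails, as in \cite{XLF21}, with Baker's layering technique \cite{Bak94}.

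\begin{lemma}\label{lem:small}
Let the game be $\Delta$-bounded and let $k\ge2$ be an integer.
Every coalition $S$ has a partition into sets $S_1,S_2,\dots$ of at most $2\Delta^k$ players each, with $\sum_i\gamma(S_i)\ge(1-\frac1k)\gamma(S)$.
\end{lemma}

\begin{proof}
Take a maximum weight $b$-matching $x$ of $G[S]$ with minimal support, and let $F$ be its support graph on $S$.
The degrees in $F$ are at most $\Delta$.

Suppose that $F$ has a closed trail of even length.
Alternately adding and subtracting $1$ along it is feasible in both directions, so by optimality this leaves the weight unchanged.
Repeating the operation removes an edge from the support, a contradiction.
Thus all cycles of $F$ are odd.
They are also vertex-disjoint.
Two odd cycles with exactly one common vertex form an even closed trail.
Two distinct cycles with more common vertices contain three internally disjoint paths with the same ends, and hence an even cycle.

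Choose a breadth-first search tree in each component of $F$.
Every non-tree edge closes an odd cycle, so its ends have equal depth.
Divide the tree edges into $k$ classes according to the depth of their upper end modulo $k$, and delete the class on which $x$ has least weight.
This loses at most $\gamma(S)/k$.
Each remaining subtree has at most $1+\Delta+\dots+\Delta^{k-1}\le\Delta^k$ vertices.

If a non-tree edge joins two different subtrees, their roots have equal depth, and the fundamental cycle of the edge passes through both roots.
Since cycles are disjoint, each subtree meets at most one such edge.
So each remaining component of $F$ consists of at most two subtrees.
These components give the partition.
\end{proof}

\begin{theorem}\label{thm:ptas}
Fix $\Delta\ge2$ and $0<\epsilon<1$.
For $\Delta$-bounded games, an allocation in the $(1-\epsilon)\alpha^*$-approximate core can be computed in polynomial time.
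\end{theorem}

\begin{proof}
Let $k=\lceil1/\epsilon\rceil$, and let $p$ be an optimal solution of the polynomial-size LP
\[
\min\{p(N):\ p\ge0,\ p(S)\ge\gamma(S)\text{ whenever }|S|\le2\Delta^k\}.
\]
Then $p(N)\le\tau$, and $p/(1-\frac1k)$ is stable by Lemma \ref{lem:small}.
Scaling it to total $\gamma(N)$ gives an allocation with factor $(1-\frac1k)\gamma(N)/p(N)\ge(1-\epsilon)\alpha^*$.
\end{proof}

\subsection{Ruling out stronger schemes}

Feige, Halld\'orsson, Kortsarz and Srinivasan \cite{FHKS02} proved the following for some constant $\sigma>0$.
Given a $5$-regular graph $H$, it is NP-hard to distinguish the \emph{yes case}, in which $H$ is $3$-colorable, from the \emph{no case}, in which every $3$-coloring leaves at least a fraction $2\sigma$ of the edges monochromatic.
Let $H$ have vertices $1,\dots,n$.
In the no case, a $3$-colorable induced subgraph has at most $(1-\sigma)n$ vertices, because the omitted vertices must cover at least $5\sigma n$ edges.

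We build two games from $H$.
Both have the following vertices of capacity $1$, called \emph{elements}: a vertex $z_i$ for each vertex $i$ of $H$, and a vertex $z_{e,c}$ for each edge $e$ of $H$ and each color $c\in\mathbb{Z}_3$.

For each pair $(i,c)$ there are three \emph{gadgets of type $(i,c)$}.
A gadget $K$ consists of a vertex $o$ of capacity $15$, a vertex $g$ of capacity $8$, and a set $U$ of eight vertices of capacity $1$.
Its inner edges are $og$ and all edges between $\{o,g\}$ and $U$, each of weight $4$.
Seven \emph{outer} edges of weight $1$ join $o$ to $z_i$, to the five elements $z_{e,c}$ with $i\in e$, and to a \emph{connector} $t_i$.
The games differ only in their connectors.
\begin{itemize}
\item[--] In $G_1$, all the $t_i$ are one vertex $t$ of capacity $n$.
\item[--] In $G_2$, the connectors form a path $t_1t_2\dots t_n$ with edge weights $\frac32$.
The capacity of $t_i$ is $d_i+1$, where $d_i\in\{1,2\}$ is its degree in this path.
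\end{itemize}
Put $M_1=551n$ and $M_2=551n+\frac32(n-1)$.

\begin{lemma}\label{lem:gap}
In the yes case, $\tau(G_1)\ge M_1$ and $\tau(G_2)\ge M_2$.
In the no case, $\tau(G_1)\le M_1-\frac{\sigma n}2$ and $\tau(G_2)\le M_2-\frac14$.
\end{lemma}

\begin{proof}
\emph{Yes case.}
Let $\chi$ be a proper coloring.
We build a packing in which all coefficients are $\frac19$.
In each gadget, take the star from $g$ to $U$, of weight $32$.
For each $u\in U$, also take eight copies of $og$ together with the star from $o$ to $U\setminus\{u\}$, of weight $60$.
These members put load $1$ on $g$ and load $\frac89$ on the other gadget vertices.
Over all $9n$ gadgets they contribute $(32+8\cdot60)n=512n$.

Add nine more members, one for each $s\in\mathbb{Z}_3$ and $j\in\{1,2,3\}$.
For every $i$, this member selects the $j$th gadget of type $(i,\chi(i)+s)$ and uses its star from $o$ to $U$ and its seven outer edges.
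In $G_2$ it also uses each path edge once.
It is a $b$-matching because $\chi$ is proper.
Each gadget is selected exactly once, so all loads are at most $1$.
These members contribute $39n$, and an additional $\frac32(n-1)$ in $G_2$.
The lower bounds follow from \eqref{eq:tau}.

\smallskip
\emph{No case.}
We construct a stable vector $p$.
Elements receive $0$.
In each gadget $K$, put $p_v=2b_v-\frac89$ for $v\ne g$ and $p_g=2b_g+8-\frac89$.
Since $b(K)=31$ and $|K|=10$, each gadget receives $\frac{550}9$, and together they receive $550n$.

Let $x$ be a $b$-matching on a coalition $S$.
For a gadget $K$, let $T=S\cap K$, let $j$ be the total multiplicity of its outer edges, and let $D=b(T)-2x(E[T])$.
Note that $D\ge j$.
The weight of $x$ on the inner and outer edges of $K$, minus $p(T)$, equals
\[
\eta=j-2D+\tfrac89|T|-8\,|T\cap\{g\}| .
\]
We bound $\eta$ in four cases.
\begin{itemize}
\item[--] If $T=K$, then $D\ge1$ by parity, so $\eta\le-D+\frac89<0$.
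\item[--] If $g\in T\ne K$, then $|T|\le9$, so $\eta\le0$.
\item[--] If $g,o\notin T$, then $j=0$ and $D=|T|$, so $\eta\le0$.
\item[--] If $o\in T$ and $g\notin T$, then $o$ uses at most eight units of capacity inside $K$.
Hence $D\ge\max\{7,j\}$ and $\eta\le j-2\max\{7,j\}+8=1-|j-7|$.
\end{itemize}
Call the gadget \emph{full} if $j=7$.
We have shown that $\eta\le1$ for full gadgets and $\eta\le0$ for all others.
So $p$ is stable provided that the connectors in $S$ always receive at least the number of full gadgets plus the weight of $x$ on the path.

A full gadget uses at least one unit of its connector.
Call it \emph{exact} if it uses exactly one.
An exact gadget uses all six of its elements.
Hence different exact gadgets belong to different vertices of $H$, and their types properly color an induced subgraph of $H$.

In $G_1$, suppose that there are $n_1$ exact gadgets and $n_2$ other full gadgets.
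Then $n_1\le(1-\sigma)n$ and $n_1+2n_2\le n$, so $n_1+n_2\le(1-\frac\sigma2)n$.
If $t\notin S$, no gadget is full.
Thus $p_t=(1-\frac\sigma2)n$ makes $p$ stable, with total $M_1-\frac{\sigma n}2$.

In $G_2$, pay $1+\frac34d_i$ to each $t_i$, and then reduce the payment of $t_1$ by $\frac14$.
The total is $M_2-\frac14$.
For $t_i\in S$, let $k_i$ be the number of full gadgets attached to $t_i$, and let $m_i$ be the total multiplicity of the path edges at $t_i$.
We need
\begin{equation}\label{eq:path}
\sum_{t_i\in S}\bigl(k_i+\tfrac34m_i\bigr)\le\sum_{t_i\in S}p_{t_i}.
\end{equation}
At most one gadget at $t_i$ is exact, so $m_i+\max\{0,2k_i-1\}\le d_i+1\le3$.
Checking $k_i=0,1,2$ gives
\[
k_i+\tfrac34m_i\le1+\tfrac34d_i-\tfrac14 ,
\]
except when $k_i=1$ and $m_i=d_i$.
In this exceptional case the left side equals $1+\frac34d_i$, and the full gadget is exact.
So \eqref{eq:path} can fail only if $t_1\in S$ and every connector in $S$ is exceptional.
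Then $t_1t_2$ has multiplicity $1$, and by induction so does every path edge.
Every vertex of $H$ therefore has an exact gadget, and $H$ is $3$-colorable, a contradiction.
\end{proof}

\begin{theorem}\label{thm:hard}
Assume $\mathrm{P}\ne\mathrm{NP}$, and consider the problem of finding an allocation in the $(1-\epsilon)\alpha^*$-approximate core.
\begin{enumerate}
\item[(i)] For some constant $\epsilon>0$ it has no polynomial-time algorithm, even if all players but one have capacity at most $15$.
\item[(ii)] It has no algorithm polynomial in the input size and $1/\epsilon$, even if all players have capacity at most $15$.
\end{enumerate}
\end{theorem}

\begin{proof}
Start with $G_1$ for (i) and with $G_2$ for (ii).
Compute $\gamma(N)=O(n)$ and put $W=\frac32\gamma(N)$, so that $W\ge\tau$ by Theorem \ref{thm:worst}.
As in \cite{AC26}, add two players of capacity $1$ joined only to each other.
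Give their edge weight $W$.
The new game has best factor $\alpha'=(\gamma(N)+W)/(\tau+W)$.

Take an allocation in its $(1-\epsilon)\alpha'$-approximate core, and let $\pi$ be the payment to the new pair.
The old players receive at least $(1-\epsilon)\alpha'\tau$, so
\[
(1-\epsilon)\alpha'W\le\pi\le\alpha'(\tau+W)-(1-\epsilon)\alpha'\tau\le(1+\epsilon)\alpha'W .
\]
Hence $(\gamma(N)+W)W/\pi$ lies between $(\tau+W)/(1+\epsilon)$ and $(\tau+W)/(1-\epsilon)$.
For $\epsilon\le\frac12$, this determines $\tau$ up to an additive error $O(\epsilon n)$.
By Lemma \ref{lem:gap}, a sufficiently small constant $\epsilon$ separates the yes and no cases in $G_1$.
In $G_2$ they are separated by $\epsilon=c/n$ for a sufficiently small constant $c>0$.
\end{proof}

\section{Concluding remarks}

Theorem \ref{thm:worst} and Example \ref{ex:tight} settle the worst-case factor as a function of $l_{\min}$ and $b_{\min}$.
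For guarantees relative to $\alpha^*$ with unrestricted capacities, the best ratio achievable in polynomial time is at least $\frac89$ and, unless $\mathrm{P}=\mathrm{NP}$, bounded away from $1$.
We have not determined its value.
Imposing (Q4) on larger sets gives stronger relaxations, and a finer rounding of these may improve Lemma \ref{lem:round}.
Our proofs use the freedom to repeat an edge, and we make no claim about the variant in which each edge can be used only once.

\end{document}
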